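# Loss of the separation property in nonviscous Cahn–Hilliard systems with logarithmic potential under a bounded static control in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Cahn–Hilliard system with logarithmic potential and zero Neumann conditions, in which a control acts on the chemical potential. The second-order theory of its optimal control rests on the separation property: the order parameter keeps a positive distance from the pure phases $\pm1$. We prove that, without viscosity, this property fails in balls of every sufficiently large dimension. There are a smooth, strictly separated initial datum and a bounded, time-independent control for which the order parameter reaches the value $1$ at the center at a finite time $t_*$. It does so at the rate $\sqrt{t_*-t}$, and the chemical potential blows up. The control can be supported in an arbitrarily small ball, and its supremum is at most a dimensional multiple of the coefficient of the logarithm. With positive viscosity, in contrast, separation holds in every dimension. The threshold dimension is not computed, and neither the three-dimensional case nor the equation without forcing is decided here.

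## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, let $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We consider the system

$$\partial_t\varphi-\Delta\mu=0,\qquad \tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w,\qquad \gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.1}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\ \text{ on }\Sigma,\qquad \varphi(0)=\varphi_0,\quad w(0)=w_0\ \text{ in }\Omega.\tag{1.2}$$

Here $\varphi$ is an order parameter, $\mu$ is its chemical potential, $\tau\ge0$ is a viscosity coefficient, and the field $w$ is generated by the control $u$. The potential $f=f_1+f_2$ is the logarithmic one,

$$f_1(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big),\qquad f_2(r)=-c_2r^2.\tag{1.3}$$

With this system one associates the following sparse control problem, where $b_1,b_2\ge0$ and $b_3,\kappa>0$.

**(CP)** Minimize

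$$\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2+\kappa\iint_Q|u|$$

subject to (1.1)–(1.2) and to $\underline u\le u\le\overline u$, with given $\underline u,\overline u\in L^\infty(Q)$.

Colli, Sprekels and Tröltzsch [5] derived second-order sufficient conditions for **(CP)** when $\tau>0$ and $d=3$. Their starting point is the *separation property* $\|\varphi\|_{L^\infty(Q)}<1$, which holds uniformly for bounded controls and keeps all derivatives of $f$ bounded along the states. They left the case $\tau=0$ open. Colli and Sprekels [4] then treated $\tau=0$, but had to exclude (1.3) because separation was not available.

Separation for $\tau=0$ has been studied for a long time, mostly with $w=0$; see the survey [17]. It holds in one and two dimensions [9, 10, 13]. In three dimensions it is known for large times [1] and for potentials more singular than (1.3) [9, 12]. It is also known for the nonlocal equation [15] and for a relaxed model [6]. An unbounded field destroys separation trivially, since one can define $w$ so as to make a profile touching $1$ stationary. We know of no published example in which a separated solution of (1.1)–(1.3) reaches a pure phase under a bounded control.

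The main novelty of this paper is such an example (Theorem 2.1). The domain is a ball of large dimension, the singular point is its center, and the control does not depend on time, so that $w=u=w_0$. The system is then an autonomous gradient flow. We also show that the viscous system is separated in every dimension (Theorem 2.2). Hence, in high dimensions, viscosity is what prevents the singularity. Moreover, any proof of separation for $\tau=0$ that tolerates bounded static fields must use a restriction on the dimension.

The mechanism is as follows. A static field acts on $1-\varphi$ like an obstacle. We shape this obstacle so that a descending solution lands on a whole ball at one instant, except for a very small central hole. The chemical potential around the hole then jumps, and the jump drives a biharmonic heat flow inside the hole on a much shorter time scale. Such flows oscillate (see, e.g., [8]). We prove that in high dimensions the oscillation at the center is exponentially large, and that it contains a descent strong enough to repeat the process in a still smaller hole. The general idea of producing a singularity from a configuration that builds a smaller and faster copy of itself is that of Tao [16], who used it for an averaged Navier–Stokes equation.

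The paper is organized as follows. Section 2 contains the assumptions, the results and the viscous case. Section 3 analyzes the linear flow in the hole, and it is the only place where $d$ has to be large. Section 4 describes the landing. In Section 5 we construct the control by a fixed point argument and pass from scale to scale.

We write $B_r$ for the open ball of radius $r$ about the origin, and

$$H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}.$$

The following consequence of the Aubin–Lions lemma and the one-dimensional Sobolev embedding is used repeatedly. In it, $I$ is a compact interval.

**(R)** A set of radial functions that is bounded in $L^\infty(I;H^1(B_r))\cap H^1(I;H^{-1}(B_r))$ is relatively compact in $C^0(I;L^2(B_r))$ and, for every $r'>0$, in $C^0(\{r'\le|x|\le r\}\times I)$.

In Sections 3–5, the positive constants $c,C$ depend only on $d$, unless a further dependence is stated or shown by a subscript.

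## 2 General assumptions and the state system

We assume:

**(A1)** $f$ is given by (1.3), with $c_1>0$ and $c_2\ge0$.

**(A2)** $\tau\ge0$, the function $\gamma\in L^\infty(\Omega)$ has a positive lower bound, $w_0\in L^\infty(\Omega)$, and $\varphi_0\in W$ satisfies $\|\varphi_0\|_{L^\infty(\Omega)}<1$.

**(A3)** $\|u\|_{L^\infty(Q)}\le R$.

Then $w\in W^{1,\infty}(0,T;L^\infty(\Omega))$, and (1.1)–(1.2) has a unique weak solution. It satisfies

$$\varphi\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad \mu\in L^2(0,T;V),\qquad f'(\varphi)\in L^2(Q),$$

$$\sqrt t\,\partial_t\varphi\in L^2(0,T;V),\qquad \sqrt t\,\mu\in L^\infty(0,T;V).\tag{2.1}$$

These facts are standard [5, 7, 11, 13]. Their proofs use the monotonicity of $f_1'$ and Hilbert space estimates that do not depend on the dimension. By uniqueness, radial data in a ball give radial solutions.

**Theorem 2.1.** *There is an integer $d_0$, and for every $d\ge d_0$ a constant $C_d$, with the following property. Let $\Omega\subset\mathbb R^d$ be a ball about the origin, let $\tau=0$, assume* **(A1)***, and let $T,r>0$. Then there are radial data $\varphi_0\in C^\infty(\overline\Omega)$ and $w_0$ satisfying* **(A2)** *and*

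$$\|w_0\|_{L^\infty(\Omega)}\le C_d\,c_1,\qquad w_0=0\ \text{ outside }B_r,$$

*as well as $t_*\in(0,T)$ and $C>0$, such that the solution associated with the static control $u=w_0$ satisfies:*

*(i) $\varphi$ is continuous on $\overline\Omega\times[0,t_*)$, and $|\varphi|<1$ there;*

*(ii) for $x\in\overline\Omega$ and $0\le t<t_*$,*

$$1-\varphi(0,t)\ge C^{-1}\sqrt{t_*-t},\qquad 1-\varphi(x,t)\le C\big(|x|^2+\sqrt{t_*-t}\,\big),$$

*so that, in particular, $\|\varphi(t_*)\|_{L^\infty(\Omega)}=1$;*

*(iii) $\operatorname{ess\,sup}_\Omega\mu(t)\ge\frac{c_1}2\ln\frac1{t_*-t}-C$ for a.e. $t\in(0,t_*)$.*

**Theorem 2.2.** *Let $d\ge1$, let $\Omega$ be a bounded smooth domain, and assume* **(A1)–(A3)** *with $\tau>0$. Then $\|\varphi\|_{L^\infty(Q)}\le r_+$ for some $r_+<1$ that depends only on $R$ and the data of the system.*

*Proof.* Let $(\varphi_\varepsilon,\mu_\varepsilon)$ solve the problem in which $f_1'$ is replaced by its Yosida approximation $f'_{1,\varepsilon}$, and put $\lambda_\varepsilon=f'_{1,\varepsilon}(\varphi_\varepsilon)$. The a priori estimates in the proof of [5, Thm. 2.1] do not use the dimension. They give $\|\lambda_\varepsilon\|_{L^\infty(0,T;H)}\le C$ and the convergence to the solution as $\varepsilon\searrow0$. With the Neumann resolvent $\mathcal R=(I-\tau\Delta)^{-1}$,

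$$\mu_\varepsilon=\mathcal R\big(\lambda_\varepsilon+f_2'(\varphi_\varepsilon)-w\big)+\tau^{-1}(\varphi_\varepsilon-\mathcal R\varphi_\varepsilon).$$

Thus $\varphi_\varepsilon$ solves a heat equation whose nonlinearity is globally Lipschitz continuous on $H$ and on $L^\infty(\Omega)$. Consequently $X:=\|\lambda_\varepsilon\|_{L^\infty(Q)}$ is finite.

We have $|\varphi_\varepsilon|\le1+\varepsilon X$, and $\mathcal R$ maps $L^p(\Omega)$ into $L^\infty(\Omega)$ for $p=d+2$. Comparison with constants and interpolation between $L^2$ and $L^\infty$ give

$$X\le\|f_1'(\varphi_0)\|_{L^\infty(\Omega)}+\|\mu_\varepsilon+w-f_2'(\varphi_\varepsilon)\|_{L^\infty(Q)}\le C\big(1+\varepsilon X+X^{1-2/p}\big).$$

So $X\le C$ for small $\varepsilon$, and hence $\|f_1'(\varphi)\|_{L^\infty(Q)}\le C$. ∎

**Corollary 2.3.** *Let $d\ge d_0$, and take the data of Theorem 2.1.*

*(i) There are targets $\varphi_Q\in L^2(Q)$, $\varphi_\Omega\in V$ and bounds with $\overline u-\underline u\ge1$ for which* **(CP)** *with $\tau=0$ has a unique solution, whose state reaches the pure phase $1$.*

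*(ii) The viscous states $\varphi_\tau$ associated with $u=w_0$ are separated, but $\|\varphi_\tau\|_{L^\infty(Q)}\to1$ as $\tau\searrow0$.*

*Proof.* For (i), choose $\varphi_Q=\varphi$, $\varphi_\Omega=\varphi(T)$, $\underline u=w_0-\mathbf 1_{\{w_0\le0\}}$ and $\overline u=w_0+\mathbf 1_{\{w_0\ge0\}}$. Then $w_0$ annihilates the tracking terms, and it is pointwise the unique admissible value of least modulus.

For (ii), the energy estimate gives $\|\tau\partial_t\varphi_\tau\|_{L^2(Q)}\le C\sqrt\tau$. The usual $V^*$-estimate for the difference of two solutions then yields $\|\varphi_\tau-\varphi\|_{L^2(0,T;V)}\le C\sqrt\tau$. The claim follows from Theorems 2.1 and 2.2. ∎

**Remark 2.4.** The field $w_0$ that we construct is discontinuous. Its $L^p$ norm can be made arbitrarily small for every $p<\infty$. It obeys any prescribed bound $R$ in **(A3)** once $c_1\le R/C_d$, that is, for sufficiently deep quenches.

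From now on, $\tau=0$, $\Omega$ is a ball about the origin, and $w=w_0$ is static. Solutions then exist for all $t\ge0$.

**Lemma 2.5.** *Let the data be radial, with $\varphi_0$ smooth, and let $t^\sharp$ be the supremum of the times $t$ with $\|\varphi\|_{L^\infty(\Omega\times(0,t))}<1$. Then $t^\sharp>0$, and $\varphi$ is continuous on $\overline\Omega\times[0,t^\sharp)$. If $t^\sharp<\infty$, then $\sup_{B_r\times[0,t^\sharp)}|\varphi|=1$ for every $B_r\subset\Omega$.*

*Proof.* Let $p>d$. With the Neumann Laplacian, $\Delta e^{-t\Delta^2}$ maps $L^p(\Omega)$ into $W^{1,p}(\Omega)$ with norm $O(t^{-3/4})$. If $f'$ is replaced by a Lipschitz truncation, the problem therefore has a solution in $C^0([0,\infty);W^{1,p}(\Omega))$. By uniqueness, it equals $\varphi$ as long as the truncation is inactive. This proves the first two claims, and it shows that $\sup_{\Omega\times[0,t^\sharp)}|\varphi|=1$ if $t^\sharp<\infty$.

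By (2.1) and radial symmetry, $\mu$ is bounded on $(\Omega\setminus B_r)\times(t^\sharp/2,t^\sharp)$. If $\varphi$ were separated in $B_r\times[0,t^\sharp)$, the maximum principle for $-\Delta\varphi+f_1'(\varphi)=\mu+w-f_2'(\varphi)$ would separate it in $\Omega\setminus B_r$ as well. This is a contradiction. ∎

## 3 A linear problem in the unit ball

Let $d\ge3$. The next lemma describes a hole $B_1$ whose exterior is held fixed, after the chemical potential at infinity has jumped from $0$ to $1$.

**Lemma 3.1.** *There are radial functions $Z\in C^0(\mathbb R;H^1(\mathbb R^d))$ and $M$, with $\nabla M\in L^\infty(0,\infty;L^2(\mathbb R^d))$, such that $Z=0$ for $t\le0$ and for $|y|\ge1$, and such that for $t>0$*

$$\partial_tZ=-\Delta M\ \text{ in }\mathbb R^d,\qquad M=\Delta Z\ \text{ in }B_1,\qquad M=1-(1-m(t))|y|^{2-d}\ \text{ for }|y|\ge1.\tag{3.1}$$

*Here $m(t)=1-\sum_iq_ie^{-\ell_it}$, with $q_i\ge0$, $\sum_iq_i\le1$ and $\ell_i\ge1$. Moreover, if $t>0$ and $\psi\in H^1(\mathbb R^d)$ is radial, compactly supported and nonnegative outside $B_1$, then*

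$$\int M(\psi-Z)+\int\nabla Z\cdot\nabla(\psi-Z)\ge\int_{|y|>1}(1-|y|^{2-d})\,\psi.\tag{3.2}$$

*Proof.* Let $N$ be the Newton potential. Choose a basis $\{e_i\}$ of the radial functions in $H^1_0(B_1)$ with

$$\int e_i\,Ne_j=\delta_{ij},\qquad \int\nabla e_i\cdot\nabla e_j=\ell_i\delta_{ij}.$$

Poincaré's inequality and the bound $N\mathbf 1_{B_1}\le1$ give $\ell_i\ge1$. With $k_i=\int e_i$, set for $t>0$

$$Z=-\sum_i k_i\,\frac{1-e^{-\ell_it}}{\ell_i}\,e_i,\qquad M=1-\sum_i k_ie^{-\ell_it}Ne_i.$$

The equilibrium measure of $\overline B_1$ has potential $1$ in $B_1$ and energy $\mathrm{cap}=(d-2)|\partial B_1|$. Bessel's inequality therefore gives $\sum k_i^2\le\mathrm{cap}$. By Newton's theorem, $Ne_i=k_i|y|^{2-d}/\mathrm{cap}$ for $|y|\ge1$. Hence (3.1) holds with $q_i=k_i^2/\mathrm{cap}$, as one sees for the middle identity by testing with each $e_j$.

Let $\chi_k$ be the normalized radial Dirichlet eigenfunctions of $B_1$, with eigenvalues $\kappa_k$. By (3.1), the coefficients $Z_k=\int Z\chi_k$ satisfy $Z_k'+\kappa_k^2Z_k=-\kappa_k\,m\int\chi_k$. Since $m\ge0$,

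$$\int_{B_1}\Delta Z=\sum_k\kappa_k^2\Big(\int\chi_k\Big)^2\int_0^te^{-\kappa_k^2(t-s)}m(s)\,ds\ge0.$$

So the inner trace of $\partial_rZ$ on $\partial B_1$ is nonnegative. The left-hand side of (3.2) equals $\int_{|y|>1}M\psi+\int_{\partial B_1}\psi\,\partial_rZ$, and (3.2) follows. ∎

In $B_1\times\mathbb R$, the function $Z$ is a distributional, and hence smooth, solution of

$$\partial_tz+\Delta^2z=0.\tag{3.3}$$

Let $0<t_-<t_+<\frac12$ and $0<\varrho<\frac1{12}$. We call a smooth radial solution $z$ of (3.3) on $\overline B_{1/2}\times[-1,1]$ *regenerating* if the following conditions hold.

**(P1)** $z<0$ and $\partial_tz<0$ on $\overline B_{3\varrho}\times[t_-,t_+]$. Also $z(y,t)>z(y,t_-)$ for $|y|\le3\varrho$ and $-1\le t<t_-$.

**(P2)** $\Delta z(0,t_-)<0<\Delta z(0,t_+)$, and $\partial_t\Delta z(0,\cdot)>0$ on $[t_-,t_+]$.

**(P3)** $\Delta z(y,t)-\Delta z(0,t)>1$ for $|y|=\varrho$ and $t\in[t_-,t_+]$.

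**Theorem 3.2.** *There is $d_0$ such that, for every $d\ge d_0$, the function $Z$ is regenerating for suitable $t_\pm$ and $\varrho$.*

*Proof.* **An integral representation.** Put $\nu=d/2-1$ and

$$j(\zeta)=\sum_{k\ge0}\frac{(\zeta/4)^k}{k!\,(\nu+1)\cdots(\nu+k)}=\Gamma(\nu+1)\big(\tfrac12\sqrt\zeta\,\big)^{-\nu}I_\nu(\sqrt\zeta\,).$$

Then $\Delta j(\zeta|y|^2)=\zeta j(\zeta|y|^2)$. The Laplace transform of $Z$ at $\lambda=-\zeta^2$ solves $\Delta^2\hat Z=\zeta^2\hat Z$ in $B_1$, with $\hat Z=0$ and $\Delta\hat Z=\hat m(\lambda)$ on $\partial B_1$. Therefore

$$\hat Z=\frac{\hat m(\lambda)}{2\zeta}\left(\frac{j(\zeta|y|^2)}{j(\zeta)}-\frac{j(-\zeta|y|^2)}{j(-\zeta)}\right).$$

Write $\lambda=\nu^4\omega$ and $\zeta=\nu^2x$, where $\omega=-x^2$ and $\frac\pi4<\arg x<\frac{3\pi}4$. Complex conjugation of $\omega$ interchanges the two terms, up to conjugation. Inverting along the line $\omega=\frac{45}2+i\xi$, we obtain

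$$Z(y,t)=\frac1{2\pi\nu^2}\operatorname{Re}\int_{\mathbb R}e^{\nu^4\omega t}\,\frac{Y_\nu(\omega)}{\omega x}\,\frac{j(\nu^2x|y|^2)}{j(\nu^2x)}\,d\xi,\qquad Y_\nu(\omega):=\lambda\hat m(\lambda).\tag{3.4}$$

By Lemma 3.1, $Y_\nu$ is a convex combination of $1$ and the numbers $(1+\lambda/\ell_i)^{-1}$. Thus

$$(1+\nu^4|\omega|)^{-2}\le\operatorname{Re}Y_\nu\le|Y_\nu|\le1,\qquad |Y_\nu'/Y_\nu|\le1/\operatorname{Re}\omega,\tag{3.5}$$

where the last bound is the Schwarz–Pick inequality.

We use the expansion of $I_\nu(\nu z)$ for large order, which is uniform in $|\arg z|\le\frac{3\pi}8$ [14, Ch. 10, §§7–8]. Combined with Stirling's formula, it reads

$$j(\nu^2x)=p^{-1/2}e^{\nu\Psi}\big(1+O(\nu^{-1})\big),\qquad p=\sqrt{1+x},\qquad \Psi=p-1-\ln\frac{1+p}2.\tag{3.6}$$

If $|y|^2=4q/\nu$ with $0\le q\le1$, the power series shows that

$$j(\nu^2x|y|^2)\to e^{qx}\ \text{ locally uniformly},\qquad |j(\nu^2x|y|^2)|\le e^{2\sqrt{\nu|x|}}.\tag{3.7}$$

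**The saddle point.** We have $\theta:=d\Psi/d\omega=-1/(4x(1+p))$. The function $\xi\mapsto\operatorname{Re}\Psi$ is stationary exactly where $\theta$ is real. Write $p=a+ib$ with $a,b>0$. Then $x(1+p)=p^3+p^2-p-1$ is real if and only if $b^2=(3a-1)(a+1)$. On this curve,

$$x=2a(-a-1+ib),\quad \operatorname{Re}\omega=8a^2(a^2-1),\quad \theta=\frac1{32a^2(a+1)},\quad \operatorname{Re}\Psi=a-1-\tfrac12\ln(a^2+a).$$

So our line contains exactly one stationary point, given by $a=\frac32$. There

$$x_0=\tfrac32(-5+i\sqrt{35}),\quad \omega_0=\tfrac{45}2(1+i\sqrt{35}),\quad \theta=\tfrac1{180},\quad \operatorname{Re}\Psi=\tfrac12-\tfrac12\ln\tfrac{15}4<0.\tag{3.8}$$

Since $\operatorname{Re}\Psi$ grows like $|\xi|^{1/4}$, this point is its unique minimizer on the line. Along the curve, $\theta$ is real and decreasing in $a$, while $\operatorname{Re}\omega$ is increasing at $a=\frac32$. Hence $\operatorname{Re}\theta'(\omega_0)<0$. Thus the phase $\omega/180-\Psi$ is stationary at $\omega_0$, and its second derivative with respect to $\xi$, which is $\theta'(\omega_0)$, has negative real part.

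Put $t=\nu^{-3}/180+\nu^{-4}s$ and $|y|^2=4q/\nu$, and apply Laplace's method to (3.4). By (3.5)–(3.7), the integral outside a neighborhood of $\omega_0$ is exponentially smaller than the main contribution. Also $Y_\nu(\omega)/Y_\nu(\omega_0)\to1$ as $\omega\to\omega_0$, uniformly in $\nu$. After a bounded shift of $s$ that removes a phase factor, we find

$$Z=C_\nu\big(\operatorname{Re}e^{x_0q+\omega_0s}+o(1)\big)\quad\text{as }\nu\to\infty.\tag{3.9}$$

Here $C_\nu>0$ grows exponentially, by (3.5) and (3.8).

At first, (3.9) holds uniformly for $q\in[0,1]$ and bounded $s$. Taking absolute values in (3.4) bounds $|Z|/C_\nu$ by a fixed multiple of $e^{45s/2}$ for all $s$. So (3.9) is uniform on every half-line $s\le s_1$. The same argument applies to $\partial_tZ$, $\Delta Z$ and $\partial_t\Delta Z$. In the exponential term, $\partial_t$ produces the factor $\nu^4\omega_0$ and $\Delta$ the factor $\nu^2x_0$, and the errors are multiplied by $\nu^4$ and $\nu^2$.

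**Verification of (P1)–(P3).** Let $\alpha=s\operatorname{Im}\omega_0$. At $q=0$, the limit profiles of $Z$ and $\Delta Z$ are positive multiples of

$$U(\alpha)=e^{\alpha/\sqrt{35}}\cos\alpha\qquad\text{and}\qquad e^{\alpha/\sqrt{35}}\big(-5\cos\alpha-\sqrt{35}\sin\alpha\big).$$

The second has a zero with positive derivative at $\alpha_1=\pi-\arctan(5/\sqrt{35})\in(\frac{3\pi}4,\pi)$. There

$$U(\alpha_1)<-\big(1+\tfrac\pi8\big)\sqrt{7/12}<-1.$$

Moreover, $U'<0$ on $[\frac\pi2,\pi]$, and $U>-1$ on $(-\infty,\frac\pi2]$.

Let $t_\pm$ correspond to $\alpha_1\pm\varepsilon$, and let $3\varrho$ correspond to $q=q_0$, where $\varepsilon,q_0>0$ are small and independent of $\nu$. Then (P1) and (P2) hold for large $\nu$. Finally, $\Delta(\Delta Z)=-\partial_tZ$, so the difference in (P3) is at least $\frac{\varrho^2}{2d}\min_{\overline B_\varrho}(-\partial_tZ)$. This tends to infinity with $\nu$. ∎

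From now on we fix $d\ge d_0$, $t_\pm$ and $\varrho$.

To start the construction we need a second regenerating function. For large $m_0$, the polynomial

$$m_0\Big(\frac{|y|^4}{8d(d+2)}-t-1\Big)+\Big(t-\frac{t_-+t_+}2\Big)|y|^2-\frac{|y|^6}{24(d+2)(d+4)}$$

solves (3.3) and is regenerating. Cut off its value at $t=-1$ sufficiently far from the origin and solve (3.3) in $\mathbb R^d$. This gives a regenerating solution $Z^0$ with $Z^0(\cdot,-1)\in C_c^\infty(\mathbb R^d)$. We set $Z^n:=Z$ for $n\ge1$.

## 4 An obstacle problem with a small hole

We now show that $Z$ appears when a descending solution lands on a ball with a small hole.

Let $D=B_{1/2}$, and let $\mathcal V$ be the space of radial functions in $H^1_0(D)$. Let $\mathcal N$ be the inverse of the Dirichlet operator $-\Delta$, and give $\mathcal V^*$ the norm $\|\nabla\mathcal N\cdot\|_2$.

Fix $C_0>0$, and let $\Lambda$ be large and $0<s_1\le1$. Consider $0<\rho\le\varrho$ and radial functions $v_0\in C_c^5(D)$ and $F\in C^2(\overline D\times[0,s_1\Lambda^{-4}])$, with norms at most $C_0$. With $\eta^-:=\Delta v_0$, assume that

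$$F=0\text{ in }B_{1/4},\qquad \eta^-(0)=0,\qquad \eta^-=1\text{ on }\partial B_\rho,\qquad \Delta\eta^-\ge1/C_0\text{ in }B_\rho.\tag{4.1}$$

Put $S=\{1/\Lambda\le|y|\le\rho\}$ and $\mathcal K=\{\psi\in\mathcal V:\psi\ge v_0\text{ on }S\}$. On the time interval $(0,s_1\Lambda^{-4})$, let $v\in H^1(\mathcal V^*)\cap L^\infty(\mathcal V)$ and $\eta\in L^2(\mathcal V)$ satisfy $v(0)=v_0$ and, almost everywhere,

$$\partial_tv+\Delta\eta=F,\qquad v\in\mathcal K,\qquad \int_D\eta(v-\psi)+\int_D\nabla v\cdot\nabla(v-\psi)\le0\quad\forall\,\psi\in\mathcal K.\tag{4.2}$$

**Lemma 4.1.** *Set $z(y,s)=\Lambda^2\big(v(y/\Lambda,s/\Lambda^4)-v_0(y/\Lambda)\big)$. Then $\|z-Z\|_{L^2(B_1\times(0,s_1))}\to0$ as $\Lambda\to\infty$, uniformly for all data as above with fixed $C_0$.*

*Proof.* Constants may depend on $C_0$ in this proof. By (4.1), $\rho\ge c$, the function $\eta^-$ increases radially in $B_\rho$, and $\eta^-\le1-c$ in $B_{3\rho/4}$. It suffices to consider a sequence $\Lambda\to\infty$ along which $\rho$ converges, $v_0$ converges in $C^4$, and $F(0)$ converges in $C^1$. We use the same symbols for the limits.

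**The jump of the chemical potential.** Let $\eta^+$ equal $1$ in $B_\rho$ and $\eta^-$ elsewhere. We claim that

$$\operatorname*{ess\,sup}_t\|\eta(t)-\eta^+\|_{\mathcal V}\to0.\tag{4.3}$$

Problem (4.2) reads $\partial_tv+\partial\mathcal E(v)\ni F$ in $\mathcal V^*$, where $\mathcal E$ is the Dirichlet energy restricted to $\mathcal K$. By the classical Lipschitz estimate for such equations [2, Ch. III],

$$\|\partial_tv(t)\|_{\mathcal V^*}\le\|F(0)-\xi\|_{\mathcal V^*}+\int_0^t\|\partial_tF\|_{\mathcal V^*}\qquad\text{for every }\xi\in\partial\mathcal E(v_0).$$

We may take $\xi=\Delta(\eta^-+\lambda)$ for any nonnegative $\lambda\in\mathcal V$ supported in $S$. Let $\lambda$ be the product of $\eta^+-\eta^-$ and a cutoff that vanishes in $B_{1/\Lambda}$ and equals $1$ outside $B_{2/\Lambda}$. Since $d\ge3$, the cutoff causes an error $o(1)$ in $\mathcal V$. Hence, uniformly in $t$,

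$$\|\nabla(\eta(t)+\mathcal NF(0))\|_2\le\|\nabla(\eta^++\mathcal NF(0))\|_2+o(1).$$

Also $v(t)-v_0\to0$ in $\mathcal V^*$, and $\eta=\Delta v$ outside $S$. So every weak limit of $\eta(t)$ equals $\eta^-$ outside $B_\rho$. Among functions with this property, $\eta^+$ is the unique minimizer of the norm above, because $\mathcal NF(0)$ is constant in $B_{1/4}$. Thus the weak limit is $\eta^+$ and the norms converge. This proves (4.3).

**Contact near $\partial B_{\rho/2}$.** Taking $\psi=v_0$ shows that $v$ is bounded in $L^\infty(\mathcal V)$. By radial symmetry, $v-v_0\to0$ and $\eta\to1$ uniformly in $\{\rho/4\le|y|\le3\rho/4\}$. Wherever $v>v_0$ in this annulus,

$$\Delta(v-v_0)=\eta-\eta^-\ge c.$$

We use the nondegeneracy argument for obstacle problems [3]. If $v>v_0$ at a point $y_0$ with $3\rho/8<|y_0|<5\rho/8$, comparison with $\frac c{2d}|y-y_0|^2$ shows that $v-v_0\ge\frac c{2d}(\rho/8)^2$ somewhere in the annulus. This is impossible for large $\Lambda$. Hence $v=v_0$ near $\partial B_{\rho/2}$.

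**Comparison with $Z$.** We pass to the variables of $z$ and keep the names $\eta$ and $\eta^-$. Put $B=B_{\Lambda\rho/2}$ and $e=z-Z$, so that $e(s)\in H^1_0(B)$.

In (4.2), choose the test function obtained from $v$ by replacing $z$ with $Z$ in $B$. This gives

$$\int_B(\eta-\eta^-)e+\int_B\nabla z\cdot\nabla e\le0.$$

We subtract (3.2) with $\psi=z\mathbf 1_B$. Now $\partial_se=-\Delta(\eta-M)$, and the value $\varepsilon(s)$ of $\eta-M$ on $\partial B$ tends to zero uniformly, by (3.1) and (4.3). Therefore

$$\frac12\frac d{ds}\|e\|^2_{H^{-1}(B)}+\int_B|\nabla e|^2\le\int_B(\eta^--\varepsilon)e-\int_{B\setminus B_1}(1-|y|^{2-d})\,e.$$

Outside $B_1$ we have $e=z\ge0$, and $\eta^-\le1-c$ in $B$. So there is a fixed $R_0$ such that the part $|y|\ge R_0$ of the right-hand side is nonpositive for large $\Lambda$. In $B_{R_0}$, the function $\eta^--\varepsilon$ tends to zero uniformly. By Sobolev's inequality, the right-hand side is at most $o(1)\|\nabla e\|_{L^2(B)}$.

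Since $e(0)=0$, we conclude that $\int_0^{s_1}\int_B|\nabla e|^2\to0$. A second use of Sobolev's inequality gives the assertion. ∎

## 5 Construction of the control

We choose four parameters in this order: a small $\sigma$, a large $\Lambda$, a large $K$, and a small $r_0$. The first three depend only on $d$. The constants $c,C$ do not depend on $\Lambda$, $K$, $r_0$ or the index $n$ used below.

### 5.1 Prediction from boundary data

Set

$$\mathcal A=\{\tfrac15\le|y|\le\tfrac12\},\qquad \mathcal A'=\{\tfrac16<|y|<\tfrac34\},\qquad \mathcal B(t)=\big(\overline D\times\{-1\}\big)\cup\big(\mathcal A\times[-1,t]\big).$$

Let $E$ be the fundamental solution of (3.3). Its spatial derivatives of order $k$ have $L^1$ norm $O(t^{-k/4})$. Away from the origin, they vanish to infinite order as $t\searrow0$.

Suppose that $e$ solves (3.3) in $\mathcal A'\times(s^*-1,s^*)$ and is continuous up to $s^*$. Multiplying by a cutoff in space and time and using Duhamel's formula, we obtain for every $k\ge0$

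$$\sup_{\mathcal A}|e(\cdot,s^*)|\le C_k\int_{s^*-1}^{s^*}(s^*-s)^k\,\|e(s)\|_{L^1(\mathcal A')}\,ds.\tag{5.1}$$

Fix a radial $\chi\in C_c^\infty(B_{2/5})$ with $0\le\chi\le1$ and $\chi=1$ in $B_{1/3}$. A datum $p$ on $\mathcal B(1)$ is understood as a pair in $L^\infty(D)\times L^\infty(\mathcal A\times(-1,1))$. On $\overline B_{1/4}\times(-1,1]$, define

$$\mathcal Pp(t)=E(t+1)*\big(\chi p(-1)\big)+\int_{-1}^tE(t-s)*\big([\Delta^2,\chi]p(s)\big)\,ds.$$

The function $\mathcal Pp$ solves (3.3), and $\mathcal Pp(t)$ depends only on $p|_{\mathcal B(t)}$. We have $|\mathcal Pp|\le C\|p\|_\infty$, and for $t\ge0$ each derivative obeys a bound of the same form. If $\partial_tz+\Delta^2z=-\Delta G$ in $D$, then

$$z(t)=\mathcal P(z|_{\mathcal B(t)})(t)-\int_{-1}^tE(t-s)*\big(\chi\Delta G(s)\big)\,ds\quad\text{in }\overline B_{1/4}.\tag{5.2}$$

The last term and its gradient are bounded by $C\|G\|_\infty$.

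Let $\mathcal C$ be the set of radial data with $\|p\|_\infty\le\sigma$, equipped with the weak-star topology. For a sequence $(p_n)_{n\ge0}$ in $\mathcal C$, define the *predictions*

$$\tilde z_n=Z^n+\mathcal Pp_n.$$

By (P1)–(P3), we can fix $\sigma$ so small that the following statements hold for all such sequences. There are unique $t_n\in(t_-,t_+)$ and $\rho_n\in[c,\varrho]$ with

$$\Delta\tilde z_n(0,t_n)=0,\qquad \Delta\tilde z_n(\cdot,t_n)=1\ \text{ on }\partial B_{\rho_n}.\tag{5.3}$$

For $|y|\le3\varrho$ and $-1<t\le t_n$,

$$\tilde z_n(y,t)-\tilde z_n(y,t_n)\ge c(t_n-t),\qquad \tilde z_n(y,t_n)\le-c,\qquad Z^0(y,-1)-\tilde z_0(y,t_0)\ge c.\tag{5.4}$$

The radius $\rho_n$ is unique because $\Delta^2\tilde z_n(\cdot,t_n)=-\partial_t\tilde z_n(\cdot,t_n)\ge c$ in $B_{3\varrho}$. The quantities $t_n$, $\rho_n$ and $\tilde z_n(\cdot,t_n)\in C^k(\overline B_{1/4})$ depend continuously on $p_n$.

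### 5.2 The control and the rescaled states

Fix smooth radial functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ equal $1$ in $B_{2\varrho}$ and be supported in $B_{3\varrho}$. Let $\chi_1$ vanish in $D$ and equal $1$ outside $B_{3/4}$. Starting from $a_0=K\chi_1$, define on $\mathbb R^d$

$$\beta_n=-\chi_0\big(\tilde z_n(\cdot,t_n)+a_n\big)+K(|y|-\rho_n)_+^2(1-|y|)_+^2,$$

$$a_{n+1}(y)=\Lambda^2\big((a_n+\beta_n)(y/\Lambda)+\tilde z_n(0,t_n)\big),\qquad h_n(y)=a_n(y)+\sum_{k\ge0}\Lambda^{-2k}\beta_{n+k}(\Lambda^ky).$$

For large $\Lambda$ and $y\in\overline B_1$ we have $a_{n+1}(y)=-\Lambda^2\big(\tilde z_n(y/\Lambda,t_n)-\tilde z_n(0,t_n)\big)$. By (5.3) and radial symmetry, the first and second derivatives of $\tilde z_n(\cdot,t_n)$ vanish at the origin. Hence

$$\|a_{n+1}\|_{C^k(\overline B_1)}\le C_k\Lambda^{-1}.\tag{5.5}$$

Together with (5.4), this gives $0\le\beta_n\le CK$. Moreover, $\beta_n$ is supported in $\overline B_1$. It follows that

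$$h_n\ge-\tilde z_n(\cdot,t_n)\ \text{ in }B_{2\varrho},\quad\text{with equality for }1/\Lambda\le|y|\le\rho_n,\tag{5.6}$$

$$K(|y|-\rho_n)_+^2(1-|y|)^2-C\le h_n\le CK\ \text{ in }B_1,\qquad \|h_n\|_{C^k(\mathcal A)}\le C_kK,\tag{5.7}$$

$$h_{n+1}(y)=\Lambda^2\big(h_n(y/\Lambda)+\tilde z_n(0,t_n)\big).\tag{5.8}$$

The scaling in (5.8) preserves second derivatives, and $|D^2(a_n+\beta_n)|\le CK$ in $B_1$. So all partial sums of the series for $h_0$ have second derivatives bounded by $CK$. Thus $\|h_0\|_{W^{2,\infty}(\mathbb R^d)}\le CK$. Also $h_0=K$ outside $B_1$, and $h_0\ge cK$ outside $B_{2\varrho}$ for large $K$.

Put

$$\vartheta=K^{-3},\qquad A=c_1/\vartheta,\qquad r_n=r_0\Lambda^{-n},\qquad L_n=2/(Ar_n^2).$$

We allow any $r_0>0$ with

$$2c_2r_0^2\le\vartheta,\qquad L_0\ge K^2,\qquad B_{Kr_0}\subset\Omega,\qquad 2r_0^4<T,\qquad r_0<r.\tag{5.9}$$

Let $\bar h_0$ be a radial mollification of $h_0$ at scale $K^{-2}$, so that $\|\bar h_0-h_0\|_{W^{1,\infty}}\le C/K$. Our data are

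$$w_0(x)=A(\Delta h_0)(x/r_0),\qquad \varphi_0(x)=1-Ar_0^2\big(Z^0(\cdot,-1)+\bar h_0\big)(x/r_0).\tag{5.10}$$

By (5.4) and (5.6), $c\le Z^0(\cdot,-1)+\bar h_0\le CK<L_0$ for large $K$. Hence $\varphi_0$ is smooth, strictly separated, and constant near $\partial\Omega$. Moreover, $|w_0|\le CK^4c_1$, and $w_0$ vanishes outside $B_{r_0}$.

Let $\varphi$ be the corresponding solution. With $T_0=r_0^4$ and $T_{n+1}=T_n+r_n^4t_n$, define

$$\delta_n(y,t)=\frac{1-\varphi(r_ny,\,T_n+r_n^4t)}{Ar_n^2},\qquad z_n=\delta_n-h_n.$$

By (5.8),

$$z_{n+1}(y,s)=\Lambda^2\big(z_n(y/\Lambda,\,t_n+s/\Lambda^4)-\tilde z_n(0,t_n)\big).\tag{5.11}$$

The state system becomes

$$\partial_tz_n=-\Delta\big(\Delta z_n+g_n(\delta_n)\big),\qquad g_n(\xi)=\vartheta\ln\frac{1-\xi/L_n}{\xi}+2c_2r_n^2\xi.\tag{5.12}$$

Here $g_n=-\Phi_n'$, with

$$\Phi_n(\xi)=\vartheta\big(\xi\ln\xi+(L_n-\xi)\ln(1-\xi/L_n)\big)-c_2r_n^2\xi^2.$$

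For $\xi,\xi'\in(0,L_n)$,

$$|\Phi_n(\xi)|\le C\vartheta(1+\xi^2),\qquad \Phi_n(\xi)-\Phi_n(\xi')\le g_n(\xi)(\xi'-\xi)+\vartheta(\xi'-\xi)^2.\tag{5.13}$$

For each fixed $\varepsilon>0$ we also have, uniformly in $n$,

$$\sup\{|g_n(\xi)|:\varepsilon\le\xi\le K/\varepsilon\}\to0\quad\text{as }K\to\infty.\tag{5.14}$$

**Lemma 5.1.** *The sequence $(p_n)$ can be chosen so that, for every $n$, $p_n$ is the pointwise projection of $(z_n-Z^n)|_{\mathcal B(1)}$ onto $[-\sigma,\sigma]$.*

*Proof.* The product $\mathcal C^{\mathbb N}$ is convex, compact and metrizable. The times $T_n$ and the data $w_0\in H$ and $\varphi_0\in C^2(\overline\Omega)$ depend continuously on $(p_n)$. By the energy estimate, compactness and uniqueness, so does $\varphi\in C^0([0,T];H)$. The projections in the statement therefore define a continuous map of $\mathcal C^{\mathbb N}$ into itself. The Schauder–Tychonoff theorem gives a fixed point. ∎

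From now on, $(p_n)$ is such a fixed point.

### 5.3 Passage from one scale to the next

We first show that the predictions are accurate until shortly before the landing.

**Lemma 5.2.** *Let $\varepsilon>0$, and let $K$ be large, depending on $\varepsilon$. Suppose that $T_n-r_n^4<t^\sharp$ and that $|z_n-Z^n|\le\sigma$ on $\mathcal B(t')$, where $-1<t'\le t_n-\varepsilon$. Then $T_n+r_n^4t'<t^\sharp$, and*

$$c\varepsilon\le\delta_n\le CK\quad\text{in }\overline D\times[-1,t'].$$

*Moreover, $z_n-\tilde z_n$ and its gradient tend to zero in $\overline B_{1/4}\times(-1,t']$ as $K\to\infty$, uniformly in all variables and in $n$.*

*Proof.* On $\mathcal B(t')$ we have $p_n=z_n-Z^n$. Hence $\mathcal P(z_n|_{\mathcal B(t')})=\tilde z_n$ up to time $t'$.

By (5.7), $cK\le\delta_n\le CK$ on $\mathcal A\times[-1,t']$. By (5.4), (5.6) and (5.7), the constants can be chosen so that

$$2c\varepsilon\le\tilde z_n+h_n\le CK/2\quad\text{in }\overline B_{1/4}\times(-1,t'].$$

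As long as $c\varepsilon\le\delta_n\le CK$ in $D$, (5.2) and (5.14) show that $z_n-\tilde z_n$ and its gradient are $o(1)$. The bounds on $\delta_n$ then hold strictly. By continuity, they persist until time $t'$ or until the original time reaches $t^\sharp$. Lemma 2.5 excludes the second possibility. ∎

Consider the statement

**(H$_n$)** $\quad T_n-r_n^4<t^\sharp$, and $|z_n-Z^n|\le\sigma$ on $\mathcal B(t_n+\Lambda^{-4})$.

In the next two proofs we argue by contradiction, with $\Lambda$ fixed and $K\to\infty$. The index $n$, the fixed point, and $c_1,c_2,\Omega,r_0$ may vary along the sequence, subject to (5.9). The resulting threshold for $K$ is therefore independent of them. We pass to subsequences without further mention.

**Lemma 5.3.** *If $\Lambda$ is large, and $K$ is large depending on $\Lambda$, then* **(H$_0$)** *holds.*

*Proof.* At $t=-1$ we have $|z_0-Z^0|\le C/K$. If **(H$_0$)** fails, there is thus a first time $s_K\le t_0+\Lambda^{-4}$ at which $\max_{\mathcal A}|z_0-Z^0|=\sigma$.

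We work in the ball $\Omega/r_0$. Put $\eta_0=\Delta z_0+g_0(\delta_0)$ and

$$X=\sup_{[-1,1]}\|\nabla z_0\|_2^2+\int_{-1}^1\|\nabla\eta_0\|_2^2.$$

Integrating (5.12) in time and testing by $z_0(t)-z_0(-1)$ gives $\|z_0(t)-z_0(-1)\|_2^2\le CX$. The energy identity, (5.13) and the conservation of mass yield

$$X\le C+C\big\|g_0(\delta_0(-1))-g_0(K)\big\|_2\,X^{1/2}+C\vartheta X.$$

The function in the norm is supported in a fixed ball and tends to zero uniformly. Hence $X\le C$.

By **(R)**, $z_0$ converges to some $z\in L^\infty(-1,1;H^1(\mathbb R^d))$, locally uniformly away from $y=0$. Let $s^*$ and $s_1$ be the limits of $s_K$ and $\min\{s_K,t_0\}$. Then $0\le s^*-s_1\le\Lambda^{-4}$.

By (5.14), $z$ solves (3.3) for $|y|>2\varrho$. By Lemma 5.2, it solves (3.3) in all of $\mathbb R^d$ for $t<s_1$. Hence $z=Z^0$ up to time $s_1$. Apply (5.1) to $z-Z^0$, extended by zero for $t<-1$. We obtain $\sigma\le C\Lambda^{-4}$, which is false for large $\Lambda$. ∎

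**Lemma 5.4.** *If $\Lambda$ is large, and $K$ is large depending on $\Lambda$, then* **(H$_n$)** *implies* **(H$_{n+1}$)** *for every $n$.*

*Proof.* Assume **(H$_n$)**.

**First estimate.** On $\mathcal A\times[-1,t_n+\Lambda^{-4}]$ we have $|z_n|\le C$ and $cK\le h_n\le CK$. By (5.7) and (5.9), the map $(y,z)\mapsto g_n(z+h_n(y))$ is bounded there in every $C^k$, uniformly in $K$ and $n$. Interior $L^p$ and Schauder estimates for (5.12) therefore give

$$\|z_n\|_{C^k(\{2/9\le|y|\le4/9\}\times[0,\,t_n+\Lambda^{-4}])}\le C_k.\tag{5.15}$$

**Second estimate.** Put $v_K=\chi z_n$ and $\eta_K=\Delta v_K+\chi g_n(\delta_n)$. Then

$$\partial_tv_K+\Delta\eta_K=F_K:=[\Delta^2,\chi]z_n+[\Delta,\chi]g_n(\delta_n).$$

The function $F_K$ vanishes in $B_{1/4}$, and by (5.15) it is bounded in every $C^k$ for $0\le t\le t_n+\Lambda^{-4}$. We test by $\eta_K$, which (2.1) permits, and obtain

$$\frac d{dt}\Big(\frac12\int_D|\nabla v_K|^2+\int_D\chi^2\Phi_n(\delta_n)\Big)+\int_D|\nabla\eta_K|^2=-\int_DF_K\eta_K.$$

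By Lemma 5.2 and (5.15), $\|\nabla v_K(0)\|_2\le C$. By (5.13), $\int_D\chi^2|\Phi_n(\delta_n)|\le C\vartheta(K^2+\|v_K\|_2^2)$. Hence, on the interval $(0,t_n+\Lambda^{-4})$,

$$\|v_K\|_{L^\infty(\mathcal V)\cap H^1(\mathcal V^*)}+\|\eta_K\|_{L^2(\mathcal V)}\le C.\tag{5.16}$$

**The initial value at the next scale.** Apply Lemma 5.2 with $\varepsilon=\Lambda^{-4}$. It gives $T_{n+1}-r_{n+1}^4<t^\sharp$. With (5.11) and (5.5), it also gives

$$|z_{n+1}(\cdot,-1)|\le C\Lambda^{-1}+o(1)<\sigma\quad\text{in }\overline D.$$

Suppose now that **(H$_{n+1}$)** fails along a sequence $K\to\infty$. Then there is a first time $s_K\le t_{n+1}+\Lambda^{-4}$ with

$$\max_{\mathcal A}|(z_{n+1}-Z)(\cdot,s_K)|=\sigma.\tag{5.17}$$

Let $s^*$ and $s_1$ be the limits of $s_K$ and $\min\{s_K,t_{n+1}\}$. Again $0\le s^*-s_1\le\Lambda^{-4}$.

**Passage to the limit.** Translate time so that $t_n$ becomes $0$. By (5.16) and **(R)**, on $[-\Lambda^{-4},\Lambda^{-4}]$ we have $v_K\to v$ in $C^0(L^2(D))$ and uniformly on annuli. Also $\eta_K\to\eta$ weakly in $L^2(\mathcal V)$. Moreover, $F_K\to F$ and $\tilde z_n\to\tilde z$ in every $C^k$, and $\rho_n\to\rho$.

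Lemma 5.2 shows that $v=\tilde z$ in $B_{1/4}$ for $t\le0$. By (5.3), (5.4) and (5.15), the data $v_0:=v(0)$, $F$ and $\rho$ satisfy the assumptions of Section 4, with a constant $C_0$ that does not depend on $\Lambda$.

If $s_1>0$, we claim that (4.2) holds on $(0,s_1\Lambda^{-4})$. The differential equation is clear. Since $\delta_n\ge0$, (5.6) gives $v\ge v_0$ on $S$.

Next, $g_n(\delta_n)\to0$ locally uniformly in $(\overline D\setminus S)\times(0,s_1\Lambda^{-4})$. This follows from (5.14), because $\delta_n$ is locally bounded below by a positive constant and above by a multiple of $K$:

- for $|y|>\rho$, use (5.7), (5.16) and **(H$_n$)**;
- for $\frac1{2\Lambda}\le|y|<\frac1\Lambda$, use (5.16) and (5.7) with index $n+1$;
- for $|y|\le\frac1{2\Lambda}$, use Lemma 5.2 with index $n+1$, which applies by the definition of $s_1$.

Let $\psi\in\mathcal V$ satisfy $\psi>v_0$ on $S$. By (5.6) and (5.7), $0<\psi+h_n\le CK$ on a fixed neighborhood $\mathcal O$ of $S$ when $K$ is large. We have

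$$\int_D\eta_K(v_K-\psi)+\int_D\nabla v_K\cdot\nabla(v_K-\psi)=\int_D\chi\,g_n(\delta_n)(v_K-\psi).$$

The part of the last integral over $D\setminus\mathcal O$ tends to zero, locally uniformly in time. In $\mathcal O$ we have $v_K-\psi=\delta_n-(\psi+h_n)$. By (5.13), the part over $\mathcal O$ is therefore at most $C\vartheta K^2=C/K$. Weak lower semicontinuity gives the inequality in (4.2) for this $\psi$. It extends to all $\psi\in\mathcal K$ by density, and the claim is proved.

**Conclusion.** For $|y|\le1$ and $|s|\le1$, put

$$e(y,s)=\Lambda^2\big(v(y/\Lambda,s/\Lambda^4)-v_0(y/\Lambda)\big)-Z(y,s).$$

By (5.11), $z_{n+1}-Z$ converges uniformly on $\mathcal A'\times[-1,1]$ to $\tilde e:=e-\lim a_{n+1}$. By (5.5), $|\tilde e-e|\le C\Lambda^{-1}$. By (5.7), (5.12) and (5.14), $\tilde e$ solves (3.3) in $\mathcal A'\times(-1,1)$. We have three bounds for $e$:

- $|e|\le C\Lambda^{-2}$ for $s\le0$, because $v=\tilde z$ there;
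- $\|e\|_{L^2(B_1\times(0,s_1))}\le\varepsilon(\Lambda)$ if $s_1>0$, where $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$, by Lemma 4.1;
- $\|e(s)\|_{L^2(B_1)}\le C\Lambda^{2+d/2}$ for all $s$, by (5.16).

If $s^*\le0$, then (5.17) gives $\sigma\le C\Lambda^{-1}$. If $s^*>0$, we apply (5.1) to $\tilde e$ with $k=d$, using the third bound only on $(s_1,s^*)$. In both cases,

$$\sigma\le C\big(\Lambda^{-1}+\varepsilon(\Lambda)+\Lambda^{2+d/2-4d}\big).$$

This is false if $\Lambda$ was fixed large enough. ∎

### 5.4 Proof of Theorem 2.1

Fix $\Lambda$ and then $K$ according to Lemmas 5.2–5.4, and choose $r_0$ as in (5.9). Take the data (5.10) associated with the fixed point of Lemma 5.1. They have the required properties, with $C_d=CK^4$, and **(H$_n$)** holds for all $n$. In the rest of the proof, constants may depend on all parameters.

Let $t_*=\lim T_n$. Since $0<t_k<\frac12$, we have $T_n<t_*<T_n+r_n^4$. In particular $t_*<2r_0^4<T$. By **(H$_n$)**, $t^\sharp\ge t_*$, and Lemma 2.5 gives (i).

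The intervals $I_n=[T_n-r_n^4,\,T_{n+1}-r_{n+1}^4]$ cover $[0,t_*)$, and $r_{n+1}^4\le t_*-t\le2r_n^4$ for $t\in I_n$. Lemma 5.2 with $\varepsilon=\Lambda^{-4}$ yields

$$c\,r_n^2\le1-\varphi(x,t)\le C\,r_n^2\qquad\text{for }|x|\le r_n/2,\ t\in I_n.$$

If $t\in I_n$ and $r_{k+1}/2\le|x|\le r_k/2$ for some $k<n$, then **(H$_k$)**, (5.16) and radial symmetry give $1-\varphi(x,t)\le Cr_k^2\le C|x|^2$. For $|x|\ge r_0/2$ this bound is trivial. This proves the two inequalities in (ii). Since $\varphi\in C^0([0,T];H)$, the second one extends to $t=t_*$, and so $\|\varphi(t_*)\|_{L^\infty(\Omega)}=1$.

Finally, the maximum principle for the second equation in (1.1) gives, for a.e. $t<t_*$,

$$f_1'(\varphi(0,t))\le\operatorname*{ess\,sup}_\Omega\mu(t)+\|w_0\|_{L^\infty(\Omega)}+2c_2.$$

Together with (ii), this yields (iii). ∎
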